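\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rot}{\mathrm{rot}}
\newcommand{\srank}{\operatorname{signrank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Limits of Forbidden Configurations\\ for Tournament Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension of a tournament is the least rank of a skew symmetric matrix whose signs give its edges. Rajkumar, Veerathu and Mir proposed to understand dimension through forbidden configurations, and showed that configurations on four nodes determine the rank $2$ class. We show that from rank $4$ on, only configurations of linear size can keep the dimension bounded. For all $n\ge k\ge4$, we construct a tournament on at most $n$ nodes that has dimension $\Omega((n/k)^{1/6})$, although all its sub-tournaments on at most $k$ nodes have dimension at most $4$. Hence a class that is defined by finitely many forbidden sub-tournaments and contains the rank $4$ class has unbounded dimension. More generally, let $d\ge4$ be even and $d\le k\le n$. If all sub-tournaments on $k$ nodes have dimension at most $d$, we prove that a tournament on $n$ nodes has dimension at most $6dn/k$, and we give examples of dimension $\Omega(d(n/k)^{1-10/d})$. These bounds match up to an absolute constant when $d\ge\log_2(n/k)$. Analogous bounds hold for sign rank. Finally, we determine the best possible form of the same authors' upper bound $2(\mu+1)$ on the dimension, where $\mu$ is the flip feedback node set size. It is $2\lceil\mu/2\rceil+2$.
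\end{abstract}

\section{Introduction}

In this work, we study how much the small sub-tournaments of a tournament reveal about its representations. A skew symmetric matrix $\bM$ \emph{represents} a tournament $\bT$ if $M_{uv}>0$ exactly when $u$ beats $v$. The least rank of such a matrix is the \emph{dimension} $\dim(\bT)$. Low rank ranking algorithms take this number as an input, while a modeler is more likely to know which patterns of preferences do not occur. To connect the two, Rajkumar, Veerathu and Mir \cite{rvm} studied the \emph{forbidden configurations} of the rank $d$ class, which are the minimal tournaments of dimension greater than $d$. In rank $2$ they found the complete list, which consists of two tournaments on four nodes. In higher ranks they gave examples of tournaments that are forbidden. They also bounded the dimension in terms of $\mu(\bT)$, the least number of nodes whose removal leaves a rank $2$ tournament. We ask how far these two approaches can be taken.

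\emph{1) If a tournament on $n$ nodes avoids all forbidden configurations of the rank $d$ class that have at most $k$ nodes, how large can its dimension be?}

\emph{2) What is the best upper bound on $\dim(\bT)$ in terms of $\mu(\bT)$?}

Write $f_d(n,k)$ for the answer to the first question. The rank $2$ characterization says that $f_2(n,4)=2$ for all $n\ge4$. Our main result is that for every even $d\ge4$ and all $d\le k\le n$,
\[
10^{-4}\,d\left(\frac nk\right)^{\max\{1/6,\;1-10/d\}}\ \le\ f_d(n,k)\ \le\ 6d\,\frac nk .
\]
Thus the rank $2$ theorem has no analogue in rank $4$, even an approximate one. For every $D$ there are arbitrarily large tournaments of dimension at least $D$ in which every set containing at most a $cD^{-6}$ fraction of the nodes can be represented in $\R^4$. Here $c>0$ is an absolute constant. The upper bound shows that this fraction cannot be larger than $24/D$. When $d\ge\log_2(n/k)$, the two bounds give $f_d(n,k)=\Theta(dn/k)$. For fixed $d$ we do not determine the exact exponent. We do show that, in a lower bound valid for all $n$ and $k$, it cannot exceed $1-1/d$.

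The main construction is in rank $4$. We find vectors in $\R^4$ with many \emph{ties}, that is, pairs on which the skew symmetric form vanishes. Among any $k$ of the vectors, the ties can be broken in every possible way by a perturbation inside $\R^4$. In the whole configuration there are too many ties for this to be possible in any small dimension. The upper bound comes from a gluing procedure that combines about $(n/k)^2$ local representations at the price of only $\mathcal O(n/k)$ of them.

We answer the second question exactly. The bound in \cite{rvm} is $2(\mu(\bT)+1)$, and whether it can be improved was left open there. We show that the largest dimension of a tournament with $\mu(\bT)\le m$ is $2\lceil m/2\rceil+2$.

\textbf{Organization of the Paper:} Sections \ref{sec:rel} and \ref{sec:prelim} cover earlier work and notation. Section \ref{sec:glue} proves the upper bound on $f_d(n,k)$. The lower bounds are in Section \ref{sec:four} for rank $4$ and in Section \ref{sec:d} for general rank, where we also treat sign rank. Section \ref{sec:mu} answers the second question and Section \ref{sec:conc} concludes. Two probabilistic lemmas are proved in the Appendix.

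\section{Related Work}\label{sec:rel}

We group the closest earlier work by topic and indicate the ideas that we borrow.

\textbf{Forbidden Configurations:} The framework is that of \cite{rvm}, where the rank $2$ class is identified with the locally transitive tournaments. The forbidden tournaments given there for general rank rest on Forster's spectral bound \cite{forster}. In a related geometric setting, Bokowski and Sturmfels \cite{bs} found infinitely many minimal non-realizable oriented matroids of rank $3$. A result of that kind excludes an exact finite description. It would not exclude an approximate one here, because a forbidden configuration of the rank $d$ class has dimension only $d+2$.

\textbf{Sign Rank:} Alon, Frankl and R\"odl \cite{afr} introduced both the counting of sign patterns for lower bounds and the use of univariate polynomials for upper bounds. Lemmas \ref{lem:count} and \ref{lem:degen} adapt these two ideas. Matrices of bounded VC dimension can have polynomially large sign rank \cite{bes,amy}, and so can adjacency matrices of expanders without short cycles \cite{amy}. Hatami et al.\ \cite{hhptz} applied counting to point-line incidences in a grid, to obtain matrices whose large sign rank escapes the usual lower bound methods. These are the examples closest to ours. Our rank $4$ construction also starts from incidences in a grid, but it must give skew symmetric representations in $\R^4$ for all subsets up to linear size.

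\textbf{Local versus Global Properties:} Questions like our first one have been studied for metric embeddings \cite{alnrrv}, and for non-negative rank and communication complexity \cite{hrubes,mackenzie}. It is classical that small sets in a random graph span few edges. Janzer, Sudakov and Tomon \cite{jst} show that random graphs are nearly extremal in this respect. Our lower bound for $d\ge12$ combines this classical estimate with the tools above. The quadratic weights in our gluing procedure are of the kind Strassen \cite{strassen} used to degenerate tensors.

\section{Preliminaries}\label{sec:prelim}

\textbf{Tournaments and Representations:} We write $u\succ_\bT v$ if $u$ beats $v$, and $\bT(S)$ for the sub-tournament on a set $S$. For even $d$, let $\bA^{\rot}\in\R^{d\times d}$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Put $\omega(\mathbf x,\mathbf y)=\mathbf x^T\bA^{\rot}\mathbf y$, a non-degenerate skew symmetric form. The number $\dim(\bT)$ is always even. It is at most $d$ if and only if there are vectors $\bh_u\in\R^d$ with $\omega(\bh_u,\bh_v)>0$ whenever $u\succ_\bT v$. The \emph{rank $d$ class} consists of the tournaments with $\dim(\bT)\le d$. Throughout, $d$ is even.

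\textbf{Flip Classes and Forbidden Configurations:} A \emph{flip} reverses all edges across a cut. It corresponds to negating the vectors on one side, so the dimension is constant on each \emph{flip class}. A \emph{forbidden configuration} of the rank $d$ class is a tournament outside the class whose proper sub-tournaments all lie in it.

\textbf{Degeneracy:} A graph is \emph{$s$-degenerate} if each non-empty subgraph has a node of degree at most $s$. Equivalently, the nodes can be ordered so that each has at most $s$ earlier neighbours.

\textbf{Sign Patterns:} We use Warren's theorem \cite{warren} in degree two. If $E\ge N$, then $E$ real polynomials of degree at most $2$ in $N$ variables attain at most $(8\mathrm eE/N)^N$ sign vectors in $\{+,-\}^E$.

\section{From Local to Global Representations}\label{sec:glue}

The goal of this section is to show what the absence of small forbidden configurations does guarantee.

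\begin{definition}
A tournament is \emph{$k$-locally rank $d$} if all its sub-tournaments on at most $k$ nodes have dimension at most $d$. We denote by $f_d(n,k)$ the largest dimension of a $k$-locally rank $d$ tournament on at most $n$ nodes.
\end{definition}

Equivalently, the tournament contains no forbidden configuration of the rank $d$ class on at most $k$ nodes. If we split its nodes into $m$ parts of size at most $k/2$, then each pair of parts has its own representation. Giving each of these separate coordinates would cost about $m^2d/2$ dimensions. The next lemma lets all pairs $\{i,j\}$ with the same sum $i+j$ share their coordinates.

\begin{lemma}\label{lem:glue}
Let $V_1,\dots,V_m$ partition the nodes of $\bT$. If $\dim(\bT(V_i\cup V_j))\le d$ for all $i\le j$, then $\dim(\bT)\le(2m-1)d$.
\end{lemma}

\begin{proof}
For $i\le j$, fix vectors $\bh^{i,j}_u=\bh^{j,i}_u\in\R^d$ representing $\bT(V_i\cup V_j)$. For $u\in V_i$ and $s\in\{2,\dots,2m\}$, let $\bg^s_u=\bh_u^{i,s-i}$ if $1\le s-i\le m$, and let $\bg_u^s=0$ otherwise. For $\lambda>1$, assign to $u\in V_i$ the concatenation
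\[
\bh_u=\big(\lambda^{2si-s^2/2}\,\bg_u^s\big)_{s=2}^{2m}\in\R^{(2m-1)d}.
\]
For $u\in V_i$ and $v\in V_j$ we get
\begin{equation}\label{eq:glue}
\lambda^{-(i+j)^2}\,\omega(\bh_u,\bh_v)=\sum_{s=2}^{2m}\lambda^{-(s-i-j)^2}\,\omega(\bg_u^s,\bg_v^s).
\end{equation}
As $\lambda\to\infty$, the right side tends to its term $s=i+j$. This term equals $\omega(\bh_u^{i,j},\bh_v^{i,j})$, which is positive when $u\succ_\bT v$. There are finitely many pairs, so a large $\lambda$ gives a representation of $\bT$.
\end{proof}

\begin{theorem}\label{thm:upper} (\textbf{Upper bound from local representations})
For $n\ge k\ge4$, we have $f_d(n,k)\le 6dn/k$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:glue} with $m=\lceil n/\lfloor k/2\rfloor\rceil$ parts of size at most $\lfloor k/2\rfloor$. Since $\lfloor k/2\rfloor\ge2k/5$, we have $2m-1\le5n/k+1\le6n/k$.
\end{proof}

This bound grows with $n/k$, whereas in rank $2$ the true value does not. We show next that growth is unavoidable in every higher rank.

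\section{Locally Rank $4$ Tournaments of Large Dimension}\label{sec:four}

We will fix most edges of a tournament by a configuration of vectors and leave the other edges free.

\begin{definition}
Given vectors $\bh_u\in\R^d$, two distinct nodes $u,v$ are \emph{tied} if $\omega(\bh_u,\bh_v)=0$. The tied pairs form the \emph{tie graph}. A \emph{completion} is any tournament on the same nodes in which $u$ beats $v$ whenever $\omega(\bh_u,\bh_v)>0$.
\end{definition}

The first lemma says that ties which are sparse and in general position can be broken at no cost.

\begin{lemma}\label{lem:perturb}
Suppose the nodes can be ordered so that, for each node, the vectors of its earlier neighbours in the tie graph are linearly independent. Then every completion has dimension at most $d$.
\end{lemma}

\begin{proof}
Fix a completion. Let $T_{uv}=1$ if $u$ beats $v$ and $T_{uv}=-1$ if $v$ beats $u$. Going through the nodes in order, choose $\bz_u\in\R^d$ such that
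\[
\omega(\bz_u,\bh_v)=T_{uv}-\omega(\bh_u,\bz_v)\qquad\text{for every earlier neighbour $v$ of $u$.}
\]
This is possible because the functionals $\omega(\cdot,\bh_v)$ involved are linearly independent. For a tied pair,
\[
\omega(\bh_u+\epsilon\bz_u,\bh_v+\epsilon\bz_v)=\epsilon T_{uv}+\epsilon^2\omega(\bz_u,\bz_v).
\]
For small $\epsilon>0$ this has the sign of $T_{uv}$, and the signs of the pairs that are not tied do not change.
\end{proof}

The second lemma says that many free edges force a large dimension, however the other edges are directed.

\begin{lemma}\label{lem:count}
A graph with $n$ nodes and $E\ge1$ edges has an orientation such that every tournament extending it has dimension greater than $E/(8n)$.
\end{lemma}

\begin{proof}
Let $D$ be the largest even integer with $D\le E/(8n)$. As dimensions are even, it suffices to find an orientation that extends to no tournament of dimension at most $D$. For $D=0$ any orientation works. Otherwise put $x=E/(Dn)\ge8$. An orientation that does extend is a sign vector of the $E$ quadratic polynomials $\omega(\bh_u,\bh_v)$, one for each edge, in $Dn$ variables. By Warren's theorem there are at most $(8\mathrm ex)^{Dn}$ of these. Since $8\mathrm ex<2^x$ for $x\ge8$, this is less than $2^E$.
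\end{proof}

We therefore want a tie graph that is dense as a whole and $2$-degenerate on all small sets. We cannot simply prescribe a random graph, since the vectors have only four coordinates per node with which to satisfy the equations. Nor can we thin out a dense tie graph by discarding edges, since a discarded tie still constrains the perturbation. Instead we choose the vectors themselves at random. Give each node $u$ a position $t_u$ and a line $\ell_u(t)=a_u+b_ut$, and set $\bh_u=(1,a_u,t_u,b_u)$. Then
\begin{equation}\label{eq:lines}
\omega(\bh_u,\bh_v)=\ell_u(t_v)-\ell_v(t_u).
\end{equation}
We draw $(a_u,t_u,b_u)$ from an integer box with very unequal sides. The resulting ties are not independent. However, two ties to nodes at different positions determine the line $\ell_u$, and this turns out to be enough.

\begin{lemma}\label{lem:ties}
For all integers $\Delta,k\ge1$ there is a family of at most $N=8100\Delta^6k$ non-zero vectors in $\R^4$ whose tie graph has the following properties.
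\begin{itemize}
\item[(a)] It has at least $N\Delta/13$ edges.
\item[(b)] Any two neighbours of a node have linearly independent vectors.
\item[(c)] Every subgraph on at most $k$ nodes is $2$-degenerate.
\end{itemize}
\end{lemma}

The proof is in the Appendix.

\begin{theorem}\label{thm:four} (\textbf{Lower bound in rank $4$})
For $n\ge k\ge4$, we have $f_4(n,k)\ge10^{-3}(n/k)^{1/6}$.
\end{theorem}

\begin{proof}
If $n<8100k$, the claim follows from $f_4(n,k)\ge2$. Otherwise let $\Delta=\lfloor(n/(8100k))^{1/6}\rfloor$. Then $\Delta\ge(n/k)^{1/6}/9$, and the family in Lemma \ref{lem:ties} has at most $N\le n$ vectors. By (b) and (c), Lemma \ref{lem:perturb} applies to every set of at most $k$ of them. So every completion is $k$-locally rank $4$. By (a) and Lemma \ref{lem:count}, some completion has dimension greater than $\Delta/104\ge(n/k)^{1/6}/936$.
\end{proof}

\begin{corollary} (\textbf{No finite description, exact or approximate})
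If a tournament class is defined by finitely many forbidden sub-tournaments and contains the rank $4$ class, then it contains tournaments of arbitrarily large dimension. In particular, for every even $d\ge4$, the forbidden configurations of the rank $d$ class form infinitely many flip classes.
\end{corollary}

\begin{proof}
Let $k\ge4$ bound the sizes of the forbidden sub-tournaments. Each of them has dimension greater than $4$. Hence the class contains every $k$-locally rank $4$ tournament, and Theorem \ref{thm:four} applies. The second statement follows because each flip class is finite.
\end{proof}

\section{Locally Rank $d$ Tournaments and Sparse Feedback Arc Sets}\label{sec:d}

We now show that the exponent in the lower bound tends to $1$ as $d$ grows. With more dimensions available, the free edges can form any locally sparse graph, and the other edges can follow a single ranking. Recall that the \emph{feedback arc set} of a ranking consists of the edges directed from a later node to an earlier one.

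\begin{lemma}\label{lem:degen}
If the feedback arc set of some ranking of $\bT$ is $s$-degenerate as an undirected graph, then $\dim(\bT)\le4s+4$.
\end{lemma}

\begin{proof}
Name the nodes $1,\dots,n$ in the order of the ranking. Choose a permutation $\rho$ of $[n]$ such that each $u$ is joined by feedback arcs to at most $s$ nodes $w$ with $\rho(w)<\rho(u)$. Call this set of nodes $B_u$, and let
\[
P_u(t)=(t-u)\prod_{w\in B_u}\Big((t-w)^2-\tfrac14\Big).
\]
At an integer $v$, the product is negative if $v\in B_u$ and positive otherwise. So for $\rho(v)<\rho(u)$, the value $P_u(v)$ is positive if $u\succ_\bT v$ and negative if $v\succ_\bT u$. For large $\lambda$, the skew symmetric matrix
\[
M_{uv}=\lambda^{\rho(u)}P_u(v)-\lambda^{\rho(v)}P_v(u)
\]
therefore represents $\bT$. Each $P_u$ has degree at most $2s+1$, so $\bM$ is a difference of two matrices of rank at most $2s+2$.
\end{proof}

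We also need a standard estimate for random graphs, with its dependence on the local density made explicit. It is proved in the Appendix.

\begin{lemma}\label{lem:random}
Let $3\le q\le k\le n$ be integers and let $p=\frac{q}{30k}(k/n)^{2/q}$. If $p\binom n2\ge8$, there is a graph on $[n]$ with at least $\frac p2\binom n2$ edges in which every subgraph on at most $k$ nodes is $(q-1)$-degenerate.
\end{lemma}

\begin{theorem}\label{thm:main} (\textbf{Local versus global dimension})
Let $d\ge4$ be even, let $d\le k\le n$, and put $\alpha_d=\max\{1/6,\,1-10/d\}$. Then
\[
10^{-4}\,d\,(n/k)^{\alpha_d}\ \le\ f_d(n,k)\ \le\ 6dn/k .
\]
If in addition $d\ge\log_2(n/k)$, then $f_d(n,k)=\Theta(dn/k)$, with absolute implied constants.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For $d\le10$, the lower bound follows from Theorem \ref{thm:four}, since $f_d\ge f_4$.

Let $d\ge12$, so that $\alpha_d=1-10/d$. Put $q=\lfloor d/4\rfloor\ge\max\{3,d/5\}$ and take $p$ as in Lemma \ref{lem:random}. Then
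\[
\frac{pn}{64}=\frac q{1920}\Big(\frac nk\Big)^{1-2/q}\ge\frac d{9600}\Big(\frac nk\Big)^{1-10/d},
\]
so it suffices to show that $f_d(n,k)\ge pn/64$. If $p\binom n2<8$, then $pn/64<2$ and this is clear. Otherwise take the graph $G$ of Lemma \ref{lem:random} and orient it by Lemma \ref{lem:count}. Direct every other pair from the smaller node to the larger. The resulting tournament has dimension greater than $p(n-1)/32\ge pn/64$. Its feedback arcs for the ranking $1,\dots,n$ all lie in $G$. By Lemma \ref{lem:degen}, each of its sub-tournaments on at most $k$ nodes has dimension at most $4q\le d$.

For the last statement, note that $(n/k)^{10/d}\le2^{10}$ when $d\ge\log_2(n/k)$.
\end{proof}

The theorem immediately tells us how large the configurations must be in order to control the dimension.

\begin{corollary} (\textbf{Linear size is the threshold})
Fix an even $d\ge4$ and a function $k(n)$ with $d\le k(n)\le n$. Then $f_d(n,k(n))$ is bounded if and only if $k(n)=\Omega(n)$.
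\end{corollary}

\subsection{Consequences for Sign Rank}

The sign rank of a matrix $\bS$ with entries $\pm1$ is the least rank of a real matrix with the same signs. Let $\bS_\bT$ be the signed adjacency matrix of $\bT$ with $+1$ on the diagonal. If $\bT$ has at least two nodes, then
\begin{equation}\label{eq:compare}
\srank(\bS_\bT)\le\dim(\bT)\le2\srank(\bS_\bT).
\end{equation}
The first inequality is essentially in \cite{rvm}. Given a representation, the matrix $\bh_u^T(\bA^{\rot}+\epsilon\mathbf I)\bh_v$ has signs $\bS_\bT$ for small $\epsilon>0$. For the second, if $\bM$ has signs $\bS_\bT$, then $\bM-\bM^T$ represents $\bT$.

\begin{theorem}
Let $d\ge4$ be even and $d\le k\le n/2$. Among $n\times n$ sign matrices whose $k\times k$ submatrices all have sign rank at most $d$, the largest sign rank is at least $10^{-5}d(n/k)^{\alpha_d}$ and at most $3dn/k$.
\end{theorem}

\begin{proof}
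Let $\bT$ attain $f_d(n,2k)$. A submatrix of $\bS_\bT$ with at most $k$ rows and at most $k$ columns involves at most $2k$ nodes. By \eqref{eq:compare}, its sign rank is at most $d$, while $\srank(\bS_\bT)\ge f_d(n,2k)/2$. Repeating rows and columns makes the matrix $n\times n$ and preserves both properties. Theorem \ref{thm:main} gives the lower bound.

For the upper bound, split the rows and the columns into $m=\lceil n/k\rceil$ groups of size at most $k$. Let block $(i,j)$ have the signs of $\langle\mathbf x_u^{i,j},\mathbf y_v^{i,j}\rangle$, with vectors in $\R^d$. As in Lemma \ref{lem:glue}, give a row $u$ in group $i$ the vector $(\lambda^{2si-s^2/2}\mathbf x_u^{i,s-i})_{s=2}^{2m}$. Give a column $v$ in group $j$ the vector $(\lambda^{2sj-s^2/2}\mathbf y_v^{s-j,j})_{s=2}^{2m}$. Undefined vectors are taken to be zero. The computation in \eqref{eq:glue} shows that the sign rank is at most $(2m-1)d\le3dn/k$.
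\end{proof}

\textbf{Remark 1:} The loss of order $1/d$ in the exponent $\alpha_d$ is necessary. Fix $d$ and $k\ge2^{d+1}+d+1$, and let $\bT$ be $k$-locally rank $d$. If $d+1$ columns of $\bS_\bT$ were shattered, some submatrix involving at most $k$ nodes would have sign rank $d+1$, contradicting \eqref{eq:compare}. So $\bS_\bT$ has VC dimension at most $d$. For fixed $d\ge2$, an $n\times n$ sign matrix of VC dimension at most $d$ has sign rank $\mathcal O(n^{1-1/d})$ \cite[Theorems 2 and 5]{amy}. By \eqref{eq:compare}, $f_d(n,k)=\mathcal O(n^{1-1/d})$. Hence $\alpha_d$ cannot be replaced in Theorem \ref{thm:main} by any number above $1-1/d$.

\section{How Many Dimensions Does a Feedback Node Cost?}\label{sec:mu}

We turn to the second question. The \emph{flip feedback node set size} $\mu(\bT)$ of \cite{rvm} is the least number of distinct tails of feedback arcs, over all rankings and all tournaments in the flip class of $\bT$. Deleting these tails leaves a transitive tournament. Conversely, if deleting a set $X$ leaves a transitive tournament, we can rank the other nodes in their transitive order and put $X$ last, so that all tails lie in $X$. Thus $\mu(\bT)$ is the least number of nodes whose deletion makes some flip of $\bT$ transitive.

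The argument in \cite{rvm} spends two dimensions on each such node. We show that, up to rounding, one is enough and one is needed.

\begin{theorem}\label{thm:mu} (\textbf{Optimal bound in terms of $\mu$})
For every integer $m\ge0$,
\[
\max\{\dim(\bT):\mu(\bT)\le m\}=2\lceil m/2\rceil+2 .
\]
\end{theorem}

\begin{proof}
Let $r=2\lceil m/2\rceil$ and suppose $\mu(\bT)\le m$. We may assume that $\bT$ has more than $r$ nodes. After a flip, there is a set $X$ of exactly $r$ nodes whose deletion leaves a transitive tournament. Number the remaining nodes in their transitive order and represent them by $C_{uv}=v-u$, a matrix of rank at most $2$. If $r=0$ we are done.

Otherwise, let $\mathbf P$ be the signed adjacency matrix of $\bT(X)$ with zero diagonal. It is invertible, because its Pfaffian is a sum of an odd number of terms $\pm1$. Let $\mathbf B$ be the block of the signed adjacency matrix with rows in $X$ and columns outside $X$. The matrix
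\[
\bM=\begin{pmatrix}\mathbf P&\mathbf B\\-\mathbf B^T&\lambda\mathbf C-\mathbf B^T\mathbf P^{-1}\mathbf B\end{pmatrix}
\]
is skew symmetric, and it represents $\bT$ for large $\lambda$. The Schur complement of $\mathbf P$ in $\bM$ is $\lambda\mathbf C$. So $\bM$ has rank at most $r+2$.

For the lower bound we use antipodal shattering, as in \cite{amy}. Take a transitive tournament consisting, in order, of a node $y$, a set $Z_1$, a node $z$ and a set $Z_2$, where $|Z_1|=|Z_2|=2^m$. Add a set $X$ of $m$ nodes. Direct the edges between $X$ and each $Z_i$ so that the nodes of $Z_i$ show all $2^m$ patterns of wins and losses against $X$. Direct the remaining edges arbitrarily. This tournament has $\mu\le m$.

Put $Y=X\cup\{y,z\}$. Every pattern of wins and losses against $Y$ that includes a loss to $y$ is shown by some node of $Z_1\cup Z_2$. Suppose that a representation satisfies a non-trivial relation $\sum_{u\in Y}c_u\bh_u=0$. We may assume $c_y\le0$. Then there is $w\in Z_1\cup Z_2$ with $c_u\,\omega(\bh_w,\bh_u)>0$ whenever $c_u\ne0$. Summing over $u$ contradicts the relation. So the $m+2$ vectors of $Y$ are linearly independent. The dimension is even, and hence at least $2\lceil m/2\rceil+2$.
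\end{proof}

\textbf{Remark 2:} The bound $2(\mu(\bT)+1)$ can therefore be attained only when $\mu(\bT)\le1$. In the experiments of \cite{rvm}, it took the values $4$ and $6$ on small real world tournaments that are not locally transitive. These have $\mu\le2$, so by Theorem \ref{thm:mu} all of them have dimension exactly $4$.

\section{Conclusion}\label{sec:conc}

For each fixed even $d\ge4$, forbidden configurations of the rank $d$ class keep the dimension bounded exactly when they may use a constant fraction of the nodes. We determined $f_d(n,k)$ up to a constant factor when $d\ge\log_2(n/k)$, and we found the optimal bound in terms of the flip feedback node set size. The exact growth of $f_d(n,k)$ for fixed $d$ remains open. In particular, we do not know whether the upper bound can be improved to a power of $n/k$ below $1$ when $k$ is close to $n$. Our locally rank $4$ tournaments are obtained by probabilistic and counting arguments, and explicit examples would also be of interest.

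\appendix
\section{Appendix}

We repeatedly use the estimate $\binom xy\le(3x/y)^y$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:ties}}

\begin{proof}
Set
\[
L=6\Delta^2,\qquad R=675\Delta^3k,\qquad Q=2LR,
\]
so that $N=8100\Delta^6k=\Delta Q$. For each $u\in[N]$, choose $t_u\in[L]$, $a_u\in[Q]$ and $b_u\in[R]$, all uniformly and independently. Let $\bh_u=(1,a_u,t_u,b_u)$. By \eqref{eq:lines}, $u$ and $v$ are tied if and only if $\ell_u(t_v)=\ell_v(t_u)$, that is,
\begin{equation}\label{eq:tie}
a_u-a_v=b_vt_u-b_ut_v .
\end{equation}
Call a node \emph{clean} if its neighbours in the tie graph have pairwise distinct positions. A clean node has at most $L$ neighbours. Any two of them have linearly independent vectors, since their first coordinates are both $1$ and their third coordinates differ.

\medskip
\textbf{Step 1: Many ties join clean nodes.}
The right side of \eqref{eq:tie} is an integer of absolute value less than $LR=Q/2$. Given its value, at least $Q/2$ of the $Q^2$ pairs $(a_u,a_v)$ satisfy \eqref{eq:tie}. So $u$ and $v$ are tied with probability at least $1/(2Q)$.

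Condition on any values of $\bh_u$ and $\bh_v$ that are tied. For another node $w$ and a position $t$, the probability that $t_w=t$ and $w$ is tied to $u$ is at most $1/(LQ)$. This is because, given $t_w$ and $b_w$, at most one value of $a_w$ gives a tie. These events are independent for different $w$. If $u$ is not clean, then either some neighbour $w\ne v$ has $t_w=t_v$, or two neighbours other than $v$ share a position. The probability of this is at most
\[
\frac N{LQ}+\binom N2\frac{L}{(LQ)^2}\le\frac\Delta L+\frac{\Delta^2}{2L}\le\frac14 .
\]
The same bound holds for $v$, so both nodes are clean with probability at least $1/2$. Let $U$ be the number of ties with two clean ends. Then
\begin{equation}\label{eq:U}
\E[U]\ge\binom N2\frac1{4Q}=\frac{(N-1)\Delta}8\ge\frac{N\Delta}9 .
\end{equation}

\medskip
\textbf{Step 2: There are few small dense subgraphs.}
A \emph{witness} is a $2$-degenerate graph $F$ on $r$ nodes of $[N]$, where $4\le r\le k$, with exactly $e_r=\lceil3r/2\rceil-1$ edges. We say that $F$ \emph{occurs} if all its edges are ties and, for each node of $F$, its neighbours in $F$ have distinct positions.

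Fix a witness $F$ and an order in which each node has at most two earlier neighbours. Condition on all the positions. We may assume that they satisfy the distinctness requirement, since otherwise $F$ does not occur. Now reveal the lines $\ell_u$ in the chosen order, and put $\eta=4\Delta/Q=4\Delta^2/N$.
\begin{itemize}
\item If $u$ has one earlier neighbour, the required tie has conditional probability at most $1/Q\le\eta$.
\item If $u$ has two earlier neighbours, the required ties prescribe the values of $\ell_u$ at two distinct points. They determine $(a_u,b_u)$, so their conditional probability is at most $1/(QR)=12\Delta^2/Q^2\le\eta^2$.
\end{itemize}
Hence $F$ occurs with probability at most $\eta^{e_r}$.

Since $e_r\ge r$, the number of witnesses on $r$ nodes is at most
\[
\binom Nr\binom{\binom r2}{e_r}\le\Big(\frac{3N}r\Big)^r\Big(\frac{3r}2\Big)^{e_r}.
\]
We have $3r\eta/2=6\Delta^2r/N\le1$ and $e_r\ge3r/2-1$. So the expected number of witnesses on $r$ nodes that occur is at most
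\[
\Big(\frac{3N}r\Big)^r\Big(\frac{6\Delta^2r}N\Big)^{3r/2-1}
=\frac N{Lr}\Big(3\cdot6^{3/2}\,\Delta^3\sqrt{r/N}\Big)^r\le\frac N{Lr}\,2^{-r}.
\]
The last step uses $3\cdot6^{3/2}<45$ and $\sqrt{r/N}\le1/(90\Delta^3)$. Let $W$ be the total number of witnesses that occur. Summing over $r\ge4$ gives
\begin{equation}\label{eq:W}
\E[W]\le\frac N{32L}.
\end{equation}

\medskip
\textbf{Step 3: Deleting nodes.}
By \eqref{eq:U} and \eqref{eq:W}, some outcome satisfies
\[
U-LW\ge\frac{N\Delta}9-\frac N{32}\ge\frac{N\Delta}{13}.
\]
Fix such an outcome. Delete all nodes that are not clean, which leaves $U$ ties. Then delete one node from each occurring witness whose nodes are all still present. Each of these deletions removes at most $L$ ties, so (a) holds for the remaining vectors. Property (b) holds because all remaining nodes are clean.

Suppose that (c) fails. Then the remaining tie graph has a subgraph of minimum degree at least $3$ on at most $k$ nodes. Choose one with the fewest edges. It has $r\ge4$ nodes and at least $\lceil3r/2\rceil=e_r+1$ edges. Remove edges from it until exactly $e_r$ are left, and call the result $F$. By minimality, $F$ has no subgraph of minimum degree at least $3$. So $F$ is $2$-degenerate, and it is a witness. It occurs, because its edges are ties and its nodes are clean. But every occurring witness has lost a node, which is a contradiction.
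\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:random}}

\begin{proof}
Note that $p\le1/30$. Include each pair of $[n]$ as an edge independently with probability $p$. For $1\le r\le k$ we have
\[
\frac{3rp}q=\frac1{10}\cdot\frac rk\Big(\frac kn\Big)^{2/q}\le1 .
\]
Put $j=\lceil qr/2\rceil$. The probability that some $r$ nodes span at least $j$ edges is at most
\[
\binom nr\binom{\binom r2}{j}p^j\le\Big(\frac{3n}r\Big)^r\Big(\frac{3rp}q\Big)^{qr/2}
=\Big(3\cdot10^{-q/2}(r/k)^{q/2-1}\Big)^r\le10^{-r},
\]
where the last step uses $q\ge3$. So with probability at least $8/9$, every non-empty subgraph on at most $k$ nodes has average degree less than $q$. All such subgraphs are then $(q-1)$-degenerate. The number of edges has mean $p\binom n2\ge8$ and variance at most its mean. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$. Both events therefore hold with positive probability.
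\end{proof}

\end{document}
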